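# Off-policy Monte Carlo agents with pooled weights: an entropy threshold for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong showed that off-policy Monte Carlo with variable behaviour policies can fail even when every history is generated infinitely often. He proved convergence on finite MDPs when the probability of following the evaluation policy decays slowly enough. This paper determines how far that condition can be relaxed if each episode is weighted against the pool of all behaviour policies used so far (the balance heuristic). The setting is a countable episodic MDP whose length and total absolute reward have finite mean under the evaluation policy.

If the behaviour policies are fixed in advance, or the MDP is finite, then generating every history infinitely often is enough. If the policies may react to earlier episodes and returns are bounded, this guarantee holds for a given distribution of histories exactly when that distribution has finite Shannon entropy. For returns in $[0,1]$ and every mixing schedule that forces infinite exploration, the worst-case error of the ordinary pooled estimate is found up to an almost sure $o(1)$. It is a slice of the entropy, and an explicit example attains it. Deleting one suitably chosen observation of each history restores convergence with no entropy condition.

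**Keywords:** Monte Carlo agents, off-policy, balance heuristic, adaptive importance sampling, entropy

## 1 Pooled off-policy Monte Carlo

An off-policy Monte Carlo agent estimates the Q-values of an *evaluation policy* $\pi$ in an episodic Markov decision process (MDP), while acting in episode $n$ according to a *behaviour policy* $\rho_n$ [10]. All policies here are Markov within an episode. The behaviour policies are *prescheduled* if they are fixed in advance. They are *adaptive* if $\rho_n$ is allowed to depend on the earlier episodes.

Fix a state-action pair $(s,a)$. The *history* of an episode is the sequence $h=(s_1,a_1,\dots,s_l,a_l,s_{l+1})$ that follows the first occurrence of $(s,a)$ and ends in a terminal state. Its length is $l(h)=l$. The *return* $R$ is the total reward from that occurrence onwards. Let $\mathcal H$ be the set of histories with positive probability $p(h)$ under $\pi$, and let $\nu_h$ be the law of $R$ given $h$. The target is $Q^\pi=\mathrm E_\pi R$.

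**Assumption 1.** *Every MDP in this paper satisfies the following.*

*(a) The sets of states and actions are finite or countable.*

*(b) All episodes terminate almost surely, and $\mathrm E_\pi\, l(h)<\infty$.*

*(c) Under $\pi$, the sum of the absolute rewards from $(s,a)$ onwards has finite mean.*

Let $I_n$ indicate that episode $n$ visits $(s,a)$, and let $h_n$ and $R_n$ be its history and return. Put $h_n=\partial$ if there is no visit or the history is not in $\mathcal H$. For $h\in\mathcal H$ define

$$r_n(h)=I_n\prod_{k=1}^{l(h)}\frac{\rho_n(a_k|s_k)}{\pi(a_k|s_k)},\qquad T_n(h)=\sum_{j\le n}r_j(h). \tag{1}$$

Call $T_n(h)$ the *exposure* of $h$. It does not involve the transition probabilities, so the algorithm of Table 1 is model-free.

> For each $n\ge1$:
> 1. Run an episode with $\rho_n$, and store $\rho_n$, $I_n$, $h_n$ and $R_n$.
> 2. Summing over the $j\le n$ with $h_j\ne\partial$, compute
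> $$Q_n=\sum_j\frac{R_j}{T_n(h_j)},\qquad W_n=\sum_j\frac1{T_n(h_j)}.$$
> 3. Report $Q_n$ (the *ordinary* estimate) or, once $W_n>0$, $Q_n/W_n$ (the *weighted* estimate).

**Table 1.** Pooled off-policy Monte Carlo.

Armstrong [1] studies the algorithm with $r_j(h_j)\sum_{i\le n}I_i$ in place of $T_n(h_j)$. For a fixed behaviour policy the two algorithms are identical, and both are the textbook method. For variable policies pooling costs memory, since old episodes must be reweighted.

The pooled weights are the balance heuristic of Veach and Guibas [12]; see [7, 3] for their variance. Shelton [8] used both pooled estimates in reinforcement learning. With adaptive sampling they are the weights of adaptive multiple importance sampling [2]. Convergence is then delicate, because the weight of an old sample depends on choices made after seeing it. The closest result is that of Marin, Pudlo and Sedki [5]. They prove almost sure convergence for a modified parametric scheme whose proposals converge, under second moment conditions and with growing batches of samples. The results below use one sample per policy, and assume neither convergence of the policies nor finite variance.

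Three facts are used throughout. Let $\mathcal F_{n-1}$ be generated by the first $n-1$ episodes, the policies $\rho_1,\dots,\rho_n$, and $I_n$. Then $T_n(h)$ is $\mathcal F_{n-1}$-measurable, and the Markov property gives

$$P(h_n=h,\ R_n\in dy\mid\mathcal F_{n-1})=r_n(h)\,p(h)\,\nu_h(dy). \tag{2}$$

Next, let $N_n(h)$ count the occurrences of $h$ in the first $n$ episodes. Lévy's extension of the Borel–Cantelli lemmas [13, §12.15] says that, almost surely, infinitely many of a sequence of adapted events occur if and only if their conditional probabilities have infinite sum. In that case the number that have occurred is asymptotic to the partial sum. So $h$ is generated infinitely often exactly when $T_n(h)\to\infty$, and then

$$N_n(h)/T_n(h)\to p(h). \tag{3}$$

Write $\Omega_\infty$ for the event that every $h\in\mathcal H$ is generated infinitely often. Finally, (1) gives, for all $t\geq 0$,

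$$\sum_n r_n(h)\,\mathbf 1\{T_n(h)\le t\}\le t. \tag{4}$$

## 2 Adapting the behaviour policy

As in [1], the behaviour policies *obey the schedule* $(\theta_n)$, a fixed sequence in $[0,1)$, if

$$\rho_n=(1-\theta_n)\pi+\theta_n\pi'_n \tag{5}$$

for some policies $\pi'_n$. Put $\sigma_n=1/(1-\theta_n)$. Armstrong's convergence theorem is for finite MDPs, with $\sigma_n$ eventually non-decreasing and $\log\sigma_n<(1-\delta)\sqrt{\log n}$ for some $\delta>0$ and all large $n$. His counter-example has $\sigma_n=n\log n$ and $P(\Omega_\infty)=1$.

Under (5), a history of length $l$ has exposure at least $\sum_{j\le n}I_j(1-\theta_j)^l$. With $\log_+=\max(0,\log)$, define

$$S_n(l)=\max\Big\{1,\sum_{j\le n}I_j(1-\theta_j)^l\Big\},\qquad D_n=\sum_{h\in\mathcal H}p(h)\log_+\frac{\min\{n,1/p(h)\}}{S_n(l(h))}. \tag{6}$$

The quantity $D_n$ is a slice of the entropy $\mathrm{Ent}(p)=\sum_hp(h)\log(1/p(h))$. To see this, let $\mathrm{Ent}_t=\sum_hp(h)\log\min\{t,1/p(h)\}$. If all lengths equal $1$, then $D_n=\mathrm{Ent}_n-\mathrm{Ent}_{S_n(1)}$.

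Adaptive policies can turn this whole slice into error:

**Theorem 1.** *Let $p$ be a positive probability distribution on a countable set $X$ with at least two points. Let $l:X\to\{1,2,\dots\}$ have finite mean. Let the schedule satisfy $\sum_n(1-\theta_n)^{l(x)}=\infty$ for every $x$.*

*There is an MDP whose histories have these probabilities and lengths, with returns in $\{0,1\}$, $0<Q^\pi<1$ and $I_n\equiv1$, and there are adaptive policies obeying the schedule, such that almost surely $\Omega_\infty$ holds and*

$$Q_n=Q^\pi+D_n+o(1),\qquad \frac{Q_n}{W_n}=\frac{Q^\pi+D_n}{1+D_n}+o(1).$$

For the ordinary estimate, no example can do worse:

**Theorem 2.** *Suppose the returns lie in $[0,1]$, and the behaviour policies are adaptive and obey a schedule. Almost surely on the event that $S_n(l(h))\to\infty$ for every $h\in\mathcal H$,*

$$|Q_n-Q^\pi|\le D_n+o(1),\qquad \Big|\frac{Q_n}{W_n}-Q^\pi\Big|\le\frac{D_n}{1+D_n}+o(1).$$

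Both are proved in Section 3. The $o(1)$ terms are additive even when $D_n\to\infty$. For the data $(p,l,\theta)$ of Theorem 1, with $I_n\equiv1$ and returns in $[0,1]$, convergence of either estimate is therefore guaranteed if and only if $D_n\to0$.

In two cases no schedule is needed at all:

**Theorem 3.** *Both pooled estimates converge to $Q^\pi$ almost surely on $\Omega_\infty$ if either*

*(a) the behaviour policies are prescheduled, or*

*(b) they are adaptive and $\mathrm E_\pi\big[(1+|R|)\log(1/p(h))\big]<\infty$.*

In the remaining cases, the error comes from a single observation of each history. For each history seen by time $n$, delete one occurrence with the largest absolute return, leaving the exposures unchanged. Let $Q_n^\circ$ and $W_n^\circ$ be the sums of Table 1 over the remaining episodes.

**Theorem 4.** *For arbitrary adaptive behaviour policies, $Q_n^\circ\to Q^\pi$ and $W^\circ_n\to1$ almost surely on $\Omega_\infty$.*

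Theorems 3(b) and 4 are proved in Section 4. Theorem 3(a) is proved in Appendix A, as a case of a strong law on arbitrary measurable spaces.

The first corollary concerns Armstrong's own setting.

**Corollary 1.** *In a finite MDP, both pooled estimates converge to $Q^\pi$ almost surely on $\Omega_\infty$, for arbitrary adaptive policies. Moreover, $P(\Omega_\infty)=1$ if $\pi$ visits $(s,a)$ with positive probability and the policies obey a schedule with $\sum_n(1-\theta_n)^l=\infty$ for every $l$.*

*Proof.* The probability $p(h)$ is a product of $2l(h)+1$ factors from a finite set of positive numbers. Hence $\log(1/p(h))=O(l(h)+1)$. Also $\mathrm E_\pi(|R|\mid h)=O(l(h)+1)$. The absorption time of a finite chain has a geometric tail, so Theorem 3(b) applies.

For the second claim, fix $h$ and a path, possible under $\pi$, that ends with $(s,a)$ and contains $m$ decisions. Given the earlier episodes, episode $n$ generates $h$ with probability at least a constant times $(1-\theta_n)^{m+l(h)}$. Apply Lévy's lemma. □

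So pooling converges on Armstrong's counter-example, and his rate condition can be relaxed to any schedule with $\log\sigma_n=o(\log n)$. The second corollary is the entropy threshold.

**Corollary 2.** *Fix a distribution $p$ on a countable set, and either pooled estimate. The following are equivalent:*

*(i) $\mathrm{Ent}(p)<\infty$.*

*(ii) The estimate converges to $Q^\pi$ almost surely on $\Omega_\infty$, in every MDP with history probabilities $p$ and bounded returns, under all adaptive policies.*

*Proof.* Theorem 3(b) shows that (i) implies (ii). Suppose $\mathrm{Ent}(p)=\infty$, so that $\mathrm{Ent}_n\uparrow\infty$. Choose $0=n_0<n_1<\cdots$ with non-decreasing gaps and $\mathrm{Ent}_{n_k}\ge k$ for $k\geq1$. Set $1-\theta_n=1/(n_{k+1}-n_k)$ for $n_k<n\le n_{k+1}$.

Apply Theorem 1 with $l\equiv1$. Here $S_n(1)\to\infty$ and $S_n(1)\le\mathrm{Ent}_n+1$. Since $\mathrm{Ent}_t\le\log t$,

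$$D_n\ge\mathrm{Ent}_n-\log(\mathrm{Ent}_n+1)\to\infty.$$

Hence $Q_n\to\infty$ and $Q_n/W_n\to1\ne Q^\pi$. □

The third shows that letting $\theta_n$ approach $1$ more slowly cannot replace the entropy condition.

**Corollary 3.** *Let $\theta_n\to1$, however slowly, with $\sum_n(1-\theta_n)=\infty$. There is a countable MDP with $l\equiv1$ and returns in $\{0,1\}$, and there are adaptive policies obeying the schedule, such that almost surely $\Omega_\infty$ holds, $Q_n\to\infty$ and $Q_n/W_n\to1\neq Q^\pi$.*

*Proof.* Take $I_n\equiv1$, so that $g_n=\log(n/S_n(1))\to\infty$. Choose increasing integers $m_k$ with $g_n\ge4^k$ for all $n\ge m_k$. Build $p$ by splitting mass $2^{-k}$, for each $k\ge1$, into atoms smaller than $1/m_k$. For $m_k\le n<m_{k+1}$, the atoms smaller than $1/n$ have total mass at least $2^{-k}$. Thus $D_n\ge2^{-k}g_n\ge2^k$. Apply Theorem 1. □

This includes Armstrong's schedule $\theta_n=1-1/\log n$ (for $n\ge3$). His algorithms converge on that example, by the martingale strong law, because their weights have second moment $O(\log n)$. So neither way of weighting converges whenever the other does.

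The estimate can also settle on a finite wrong value. Take $l\equiv1$, $p(x)=c/(x\log^2x)$ for $x\ge2$, and $\theta_n=1-n^{-\beta}$ with $0<\beta<1$. The atoms smaller than $1/t$ have mass $(c+o(1))/\log t$. By formula (8) below, the example of Theorem 1 then has

$$Q_n\to Q^\pi+c\log\frac1{1-\beta}\quad\text{almost surely.}$$

## 3 The size of the failure

This section proves Theorems 1 and 2. It uses Theorem 4, whose proof in Section 4 does not depend on anything here. By that theorem, almost surely on $\Omega_\infty$,

$$Q_n=Q^\pi+\Delta_n+o(1),\qquad W_n=1+B_n+o(1),\qquad B_n=\sum_{h:\,N_n(h)\ge1}\frac1{T_n(h)}, \tag{7}$$

where $\Delta_n=Q_n-Q_n^\circ$. For returns in $[0,1]$, $0\le\Delta_n\le B_n$. The task is to compare $B_n$ with $D_n$.

### 3.1 Counting new histories

Let $\tau(h)$ be the value of $T_n(h)$ at the episode $n$ in which $h$ first occurs, or $\infty$ if it never occurs. By (2) and (4), $P(\tau(h)\le t)\le p(h)t$.

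Let $\mathcal H_l$ be the histories of length $l$, and $p_l$ their total probability. Sums over $l$ run over those with $p_l>0$. For $t\ge1$, call $h$ *light* if $p(h)<1/t$, and put

$$K_l(t)=\#\{h\in\mathcal H_l:\tau(h)\le t\},\qquad u_l(t)=\sum_{h\in\mathcal H_l\text{ light}}p(h),\qquad \delta_l(t)=K_l(t)-t\,u_l(t).$$

Since $1\le S_n(l)\le n$, integrating term by term gives

$$D_n=\sum_l\int_{S_n(l)}^n\frac{u_l(t)}t\,dt. \tag{8}$$

Write $\delta^+$ and $\delta^-$ for the positive and negative parts of $\delta$.

**Lemma 1.** *For arbitrary adaptive policies, $\displaystyle\sum_l\int_1^\infty\mathrm E\,\delta_l^+(t)\,\frac{dt}{t^2}<\infty$.*

*Proof.* Let $b_l(t)$ count the histories in $\mathcal H_l$ that are not light. Then

$$\int_1^\infty b_l(t)\,\frac{dt}{t^2}=\sum_{h\in\mathcal H_l}\int_{1/p(h)}^\infty\frac{dt}{t^2}=p_l.$$

Now fix $l$ and $t$. Let $\xi_n$ indicate that $h_n$ is a light element of $\mathcal H_l$, has not occurred before, and satisfies $T_n(h_n)\le t$. Then $K_l(t)\le b_l(t)+\sum_n\xi_n$.

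Put $\bar\xi_n=\mathrm E(\xi_n|\mathcal F_{n-1})$. By (2) and (4),

$$\sum_n\bar\xi_n\le t\,u_l(t)\le tp_l.$$

So $\sum_n\xi_n$ has mean at most $tp_l$, and the martingale sum $\sum_n(\xi_n-\bar\xi_n)$ has second moment at most $tp_l$. The positive part of $\sum_n\xi_n-tu_l(t)$ is at most $\sum_n\xi_n$, and also at most $|\sum_n(\xi_n-\bar\xi_n)|$. Therefore

$$\mathrm E\,\delta_l^+(t)\le b_l(t)+\min\{tp_l,\sqrt{tp_l}\}.$$

Integrating against $dt/t^2$ gives $3p_l+p_l\log(1/p_l)$. This is summable in $l$, because $p_l\log(1/p_l)\le lp_l+e^{-l}$ and the mean length is finite. □

By Lemma 1, $\sum_l\int_1^\infty\delta_l^+(t)\,dt/t^2$ is almost surely finite. On the event that $S_n(l)\to\infty$ for each $l$, dominated convergence then gives

$$\sum_l\int_{S_n(l)}^\infty\delta_l^+(t)\,\frac{dt}{t^2}\to0. \tag{9}$$

*Proof of Theorem 2.* On the stated event every exposure tends to infinity, so $\Omega_\infty$ holds almost surely.

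The number of histories with $\tau(h)\le1$ has mean at most $1$. It is therefore finite, and these histories contribute $o(1)$ to $B_n$. Every other history seen by time $n$ has $T_n(h)\ge\max\{\tau(h),S_n(l(h))\}$, so

$$\frac1{T_n(h)}\le\int_{S_n(l(h))}^\infty\mathbf 1\{\tau(h)\le t\}\,\frac{dt}{t^2}.$$

At most $n$ histories have been seen. Summing over them and splitting the integral at $n$ gives

$$B_n\le o(1)+\sum_l\int_{S_n(l)}^nK_l(t)\,\frac{dt}{t^2}+\int_n^\infty\min\Big\{n,\sum_lK_l(t)\Big\}\frac{dt}{t^2}.$$

Substitute $K_l\le tu_l+\delta_l^+$, and write $u=\sum_lu_l$. By (8), (9) and the change of variable $t=nv$,

$$B_n\le D_n+\int_1^\infty\min\{1,v\,u(nv)\}\,\frac{dv}{v^2}+o(1).$$

Since $u(t)\to0$, the last integral tends to zero by dominated convergence. Hence

$$B_n\le D_n+o(1). \tag{10}$$

The bound for $Q_n$ follows from (7). For the weighted estimate, (7) gives

$$\frac{Q_n}{W_n}-Q^\pi=\frac{\Delta_n-Q^\pi B_n+o(1)}{1+B_n+o(1)}.$$

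Here $|\Delta_n-Q^\pi B_n|\le B_n$. The map $x\mapsto x/(1+x)$ is increasing and $1$-Lipschitz on $[0,\infty)$, so (10) gives the second bound. □

### 3.2 The counter-example

*Proof of Theorem 1.* Fix $x_0\in X$. Every episode starts in $s$, where $a$ is the only action. With probability $p(x)$ it leads to the first state of a corridor $(x,1),\dots,(x,l(x))$. Each corridor state has two actions:

- *Stop* ends the episode.
- *Go* moves to the next state of the corridor, or ends the episode if taken in the last state.

Completing a corridor other than $x_0$ pays $1$. All other rewards are $0$. The policy $\pi$ always chooses *go*. So $\mathcal H$ can be identified with $X$, and $Q^\pi=1-p(x_0)$.

Let $\pi'_n$ choose *stop* in every corridor that was entered in an earlier episode, and *go* in all others. Define $\rho_n$ by (5). This describes an overseer who interrupts the agent only in places where it has already seen the agent act.

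A corridor $x$ is always completed on its first visit, and $r_n(x)=1$ up to and including that episode. So $\tau(x)$ is the number of that episode, and is geometric with parameter $p(x)$. Afterwards $r_n(x)=(1-\theta_n)^{l(x)}$. Hence $T_n(x)\to\infty$, the event $\Omega_\infty$ has probability one, and

$$T_n(x)\le\tau(x)+S_n(l(x)).$$

In this example (9) also holds for $\delta_l^-$. Indeed,

$$P(\tau(x)\le t)=1-(1-p(x))^{\lfloor t\rfloor}\ge tp(x)-p(x)-\tfrac12t^2p(x)^2.$$

Summing over the light $x\in\mathcal H_l$ gives

$$-\mathrm E\,\delta_l(t)\le p_l+\tfrac12t^2\sum_{x\in\mathcal H_l}p(x)^2\,\mathbf 1\{t<1/p(x)\}.$$

The integral of the right side against $dt/t^2$ on $[1,\infty)$ is at most $3p_l/2$. Since $\delta^-=\delta^+-\delta$, Lemma 1 holds for $\delta_l^-$, and so does (9).

Write $S=S_n(l)$. A corridor of length $l$ that has been seen by time $n$ satisfies

$$\frac1{T_n(x)}\ge\frac1{\tau(x)+S}\ge\int_S^n\mathbf 1\{\tau(x)\le t\}\,\frac{dt}{(t+S)^2}.$$

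For an unseen corridor $\tau(x)>n$, and the integral vanishes. Therefore

$$B_n\ge\sum_l\int_{S_n(l)}^n\frac{K_l(t)}{(t+S_n(l))^2}\,dt.$$

Now use $K_l\ge tu_l-\delta_l^-$, the inequality $t/(t+S)^2\ge1/t-2S/t^2$, and the fact that $u_l$ is non-increasing. With (8), these give

$$B_n\ge D_n-2\sum_lu_l(S_n(l))-\sum_l\int_{S_n(l)}^\infty\delta_l^-(t)\,\frac{dt}{t^2}.$$

The first sum tends to zero by dominated convergence, since $u_l\le p_l$. The second has just been shown to tend to zero. Together with (10), this gives $B_n=D_n+o(1)$. By (7), $W_n=1+D_n+o(1)$.

Every history other than $x_0$ has return $1$. So by (3),

$$Q_n=W_n-\frac{N_n(x_0)}{T_n(x_0)}=Q^\pi+D_n+o(1).$$

Dividing by $W_n$ completes the proof. □

*Remark 1.* Failure on $\Omega_\infty$ requires both adaptive policies and an infinite MDP, by Theorem 3(a) and Corollary 1. Theorem 1 is a lower bound for the two estimates of Table 1. By Theorem 4, it does not extend to all estimators.

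## 4 Convergence under adaptive policies

This section proves Theorems 4 and 3(b). The contribution of each single history converges by (3), so the only difficulty is exchanging the limit with the sum over histories.

The argument draws on three older ideas. Counting one success fewer is Haldane's correction for inverse sampling [4]. Deleting extreme terms is known to improve strong laws for independent sums [6]. Summing variables with $1/\lambda$ tails under an entropy condition is the device of Stein and Weiss [9].

### 4.1 A single history

Fix $h$ and write $p=p(h)$. Let $\tau_k$ be the exposure of $h$ at its $k$-th occurrence, or $\infty$ if there is none. Let $y_k$ be the absolute value of the return at that occurrence. If $h$ occurs only finitely often, continue its sequence of returns with independent draws from $\nu_h$.

By (2), these returns are independent with law $\nu_h$, and $y_k$ is independent of $\tau_k$. Put $m=\mathrm Ey_1$ and $c(h)=pm$, so that $\sum_hc(h)=\mathrm E_\pi|R|<\infty$. Define

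$$M(h)=\sup_k\frac{y_k}{\tau_k},\qquad V(h)=\sup_k\frac{y_1+\dots+y_k-\max_{i\le k}y_i}{\tau_k}.$$

**Lemma 2.** *For arbitrary adaptive policies and all $\lambda>0$,*

$$P(M(h)>\lambda)\le c(h)/\lambda,\qquad \mathrm E\,V(h)\le C\,c(h),$$

*where $C$ is an absolute constant.*

*Proof.* By a union bound over episodes, followed by (2) and (4),

$$P(M(h)>\lambda)\le p\int\mathrm E\sum_nr_n(h)\,\mathbf 1\{T_n(h)<|y|/\lambda\}\,\nu_h(dy)\le\frac{pm}\lambda.$$

For the second claim, assume $m>0$, as otherwise $V(h)=0$. For $\lambda\ge1$, the process

$$\lambda^{N_n(h)}\exp\big(-(\lambda-1)pT_n(h)\big)$$

is a non-negative supermartingale starting at $1$, by (2) and $1+x\le e^x$. If $p\tau_k\le k/\lambda$, it reaches at least $(\lambda/e)^k$. The maximal inequality gives

$$P\Big(\frac k{p\tau_k}\ge\lambda\Big)\le\Big(\frac e\lambda\Big)^k. \tag{11}$$

The term $k=1$ of $V(h)$ is zero. The term $k=2$ is at most $y_2/\tau_2$. By independence and (11), this has mean $m\,\mathrm E(1/\tau_2)\le e\,pm$.

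The terms with $k\ge3$ are at most $pm\,AA'$, where

$$A=\sup_{k\ge3}\frac k{p\tau_k},\qquad A'=\sup_{k\ge3}\frac{y_1+\dots+y_k-\max_{i\le k}y_i}{km}.$$

Summing (11) over $k\geq 3$ gives $P(A>\lambda)\le2(e/\lambda)^3$ for $\lambda\ge2e$. To bound $A'$, write $Y=y_1+\dots+y_k$ and observe that

$$\Big(Y-\max_{i\le k}y_i\Big)^2\le\sum_{i\le k}y_i(Y-y_i)=\sum_{\substack{i,j\le k\\ i\ne j}}y_iy_j.$$

Let $U_k$ be the last sum divided by $k(k-1)$. By symmetry, $U_k$ is the conditional expectation of $y_1y_2$ given the unordered sample $y_1,\dots,y_k$ and all later $y_i$. So $(U_k)$ is a non-negative reverse martingale with mean $m^2$. Doob's inequality gives

$$P(A'>\lambda)\le P\big(\sup_kU_k>m^2\lambda^2\big)\le\lambda^{-2}.$$

Whatever the dependence between $A$ and $A'$,

$$P(AA'>\lambda)\le P(A>\lambda^{2/5})+P(A'>\lambda^{3/5})=O(\lambda^{-6/5}),$$

with an absolute implied constant. So $\mathrm E(AA')$ is bounded by an absolute constant. □

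### 4.2 Summing over histories

Let $q_n(h)$ be the contribution of $h$ to $Q_n$, and let $d_n(h)$ be the contribution of its deleted occurrence. Both are zero if $h$ is unseen. Since $T_n(h)\ge\tau_k$ for all $k\le N_n(h)$,

$$|q_n(h)-d_n(h)|\le V(h),\qquad |d_n(h)|\le M(h).$$

The average of the first $k$ returns of $h$ tends almost surely to their mean, and $\max_{i\le k}y_i/k\to0$. So by (3), almost surely on $\Omega_\infty$ and for every $h$,

$$q_n(h)\to p(h)\int y\,\nu_h(dy),\qquad d_n(h)\to0.$$

*Proof of Theorem 4.* By Lemma 2, $\sum_hV(h)$ has mean at most $C\,\mathrm E_\pi|R|$, so it is almost surely finite. Dominated convergence on each sample path gives

$$Q_n^\circ=\sum_h\big(q_n(h)-d_n(h)\big)\to Q^\pi.$$

The same argument with every return replaced by $1$ gives $W_n^\circ\to1$. □

*Proof of Theorem 3(b).* By Lemma 2,

$$\mathrm E\min\{1,M(h)\}\le p(h)+\int_{p(h)}^1\frac{c(h)}\lambda\,d\lambda=p(h)+c(h)\log\frac1{p(h)}.$$

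By hypothesis this is summable over $h$. Hence $\sum_h\min\{1,M(h)\}<\infty$ almost surely. Only finitely many $M(h)$ can then exceed $1$, and each is almost surely finite, so $\sum_hM(h)<\infty$.

Dominated convergence gives $Q_n-Q_n^\circ=\sum_hd_n(h)\to0$ on $\Omega_\infty$. By Theorem 4, $Q_n\to Q^\pi$. The hypothesis also holds with every return replaced by $1$, so $W_n\to1$. □

## A Note on prescheduled policies

When the episodes are independent, entropy plays no role, and even countability is unnecessary. The following result reduces to Kolmogorov's strong law when every $r_j$ equals $1$. Its proof combines Doob's reverse martingale argument with Le Cam's Poissonisation (see [11, §3.5]).

**Proposition 1.** *Let $\mu$ be a probability measure on any measurable space. Let $Z_1,Z_2,\dots$ be independent, where $Z_j$ has density $r_j$ with respect to $\mu$, and any remaining mass is at an extra point $\partial$. Put $T_n=r_1+\dots+r_n$. For $f\in L^1(\mu)$ let*

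$$Q_n[f]=\sum_{j\le n,\ Z_j\ne\partial}\frac{f(Z_j)}{T_n(Z_j)}.$$

*Then $P(\sup_n|Q_n[f]|>\lambda)\le4\|f\|_1/\lambda$ for all $\lambda>0$. If $T_n\to\infty$ $\mu$-almost everywhere, then $Q_n[f]\to\int f\,d\mu$ almost surely.*

*Proof.* Put $Z_{j,1}=Z_j$. Take independent copies $Z_{j,2},Z_{j,3},\dots$ and independent Poisson variables $J_j$ of mean $1$. The points $Z_{j,k}\ne\partial$ with $k\le J_j$ form a Poisson process $\Pi_j$ of intensity $r_j\,d\mu$. Let $\tilde Q_n[f]$ be the sum of $f/T_n$ over the points of $\Pi_1+\dots+\Pi_n$.

The $\sigma$-fields $\mathcal G_n=\sigma(\Pi_1+\dots+\Pi_n,\Pi_{n+1},\Pi_{n+2},\dots)$ decrease. By the marking theorem, given $\mathcal G_{n+1}$, the process $\Pi_1+\dots+\Pi_n$ is obtained from $\Pi_1+\dots+\Pi_{n+1}$ by keeping each point $z$ with probability $T_n(z)/T_{n+1}(z)$. So

$$\mathrm E\big(\tilde Q_n[f]\,\big|\,\mathcal G_{n+1}\big)=\tilde Q_{n+1}\big[f\,\mathbf 1\{T_n>0\}\big]. \tag{12}$$

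For the maximal inequality it is enough to take $f\ge0$. By (12), for each $N$ the sequence $\tilde Q_N,\dots,\tilde Q_1$ is a non-negative supermartingale with initial mean at most $\|f\|_1$. Thus $P(\sup_n\tilde Q_n>\lambda/2)\le2\|f\|_1/\lambda$.

Condition on $(Z_j)$, and suppose $n$ is the first index with $Q_n>\lambda$. Each term of $Q_n$ also appears in $\tilde Q_n$, independently, with probability $\kappa=1-1/e>1/2$. A subset chosen by fair coins carries at least half the total with probability at least $1/2$, since it has the same law as its complement. Hence $\tilde Q_n>\lambda/2$ with conditional probability at least $1/2$. The maximal inequality follows.

Now suppose $T_n\to\infty$ almost everywhere. First let $f$ be bounded and vanish outside $\{T_m\ge1\}$ for some $m$, and put $q=\int f\,d\mu$. By (12), $(\tilde Q_n)_{n\ge m}$ is a reverse martingale. Its mean is $q$, and its variance $\int f^2/T_n\,d\mu$ tends to zero by dominated convergence.

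Since $P(J_j\geq 1)=\kappa$, $\sum_{k\ge2}P(J_j\ge k)=1-\kappa$ and $\mathrm EQ_n=q$,

$$\mathrm E\big(\tilde Q_n-q\,\big|\,Z_1,Z_2,\dots\big)=\kappa\,(Q_n-q)\qquad(n\ge m).$$

Jensen's inequality and Doob's $L^2$ inequality give, for $N\geq m$,

$$\mathrm E\sup_{n\ge N}|Q_n-q|^2\le\frac4{\kappa^2}\int\frac{f^2}{T_N}\,d\mu.$$

The right side tends to zero, so $Q_n\to q$ almost surely.

Functions of this kind are dense in $L^1(\mu)$. For a general $f$ and such a function $g$, almost surely

$$\limsup_n\Big|Q_n[f]-\int f\,d\mu\Big|\le\sup_n|Q_n[f-g]|+\|f-g\|_1.$$

By the maximal inequality, the right side tends to zero in probability as $g\to f$ in $L^1$. So the left side is almost surely zero. □

*Proof of Theorem 3(a).* Condition on the whole sequence $(I_j)$. The pairs $(h_j,R_j)$ are then independent. By (2) they have densities $r_j$ with respect to $\mu=p(h)\nu_h(dy)$. Up to a null set, $\Omega_\infty$ is the event that $T_n(h)\to\infty$ for every $h$, and this event is determined by $(I_j)$. Apply Proposition 1 with $f(h,y)=y$ and with $f=1$. □
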